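# Entropy and Combinatorial Dimensions via an Extremal Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Mendelson–Vershynin bounds on the empirical $L_p$ and $L_\infty$ entropy of a uniformly bounded class in terms of its fat-shattering dimension, and of their counterparts for convex bodies in the cube. The proof selects one subset, which maximizes its cardinality divided by a power of a weighted count of shattered sets. A double count shows that two points of this subset are close on average. No random extraction of coordinates, separating tree or induction is needed.

## 1 Introduction

The entropy of a Boolean class is controlled by its VC dimension. In the supremum norm this is the Sauer–Shelah lemma, and in $L_p$ it is due to Dudley [6], with the sharp form found by Haussler [10]. For real-valued classes, Alon, Ben-David, Cesa-Bianchi and Haussler [2] bounded the $L_\infty$ entropy using the fat-shattering dimension. Mendelson and Vershynin [11] sharpened that bound, proved an $L_p$ bound independent of the sample size, and stated both for convex bodies as well. Our aim is a simpler proof of their two main theorems.

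Let $F$ be a nonempty class of functions from a set $\Omega$ to $[-1,1]$. A finite set $\sigma\subset\Omega$ is *$\gamma$-shattered* if there is $r:\sigma\to\mathbb R$ such that, for every $\tau\subset\sigma$, some $f\in F$ satisfies $f\ge r+\gamma$ on $\tau$ and $f\le r-\gamma$ on $\sigma\setminus\tau$. The supremum of the sizes of such sets is $\mathrm{fat}_\gamma(F)$. A sample $x_1,\dots,x_n$, with repetitions allowed, defines the empirical measure $\mu_n=n^{-1}\sum_i\delta_{x_i}$. We write $N(F,L_p(\mu_n),t)$ for the least number of closed balls of radius $t$ that cover $F$.

Let $B_p^n$ be the unit ball of $\ell_p^n$, and let $N(K,L,t)$ be the least number of translates of $tL$ that cover $K$. For a convex body $K\subset\mathbb R^n$, the dimension $\mathrm{VC}(K,t)$ is the largest $|\sigma|$ for which the coordinate projection $P_\sigma K$ contains a translate of $[0,t]^\sigma$.

**Theorem 1.** *Let $K\subset B_\infty^n$ be a convex body, $1\le p<\infty$, $0<t<1$ and $v=\mathrm{VC}(K,t/5)$. Then, with an absolute constant $C$,*
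$$\log N(K,n^{1/p}B_p^n,t)\le Cp^2v\log^2(2/t),\tag{1}$$
$$\log N(K,B_\infty^n,t)\le Cv\log^2\frac{2n}{tv}.\tag{2}$$

**Theorem 2.** *Let $F$ be a class of functions bounded by $1$, let $\mu_n$ be an empirical measure, $1\le p<\infty$, $0<t<1$ and $v=\min\{n,\mathrm{fat}_{t/10}(F)\}$. Then, with an absolute constant $C$,*
$$\log N(F,L_p(\mu_n),t)\le Cp^2v\log^2(2/t),\tag{3}$$
$$\log N(F,L_\infty(\mu_n),t)\le Cv\log^2\frac{2n}{tv}.\tag{4}$$

The right-hand sides are read as $0$ when $v=0$. In [11], the bounds (2) and (4) are printed as $Cu\log^2(n/tu)$, where $u\ge v$ is the dimension without the cap at $n$. That form follows whenever $n/tu\ge2$, since then
$$\log(2n/tv)=\log(n/tu)+\log(2u/v)\le C\sqrt{u/v}\,\log(n/tu).$$
The printed logarithm has to be kept away from zero. Indeed, for $K=B_\infty^n$ the covering number in (2) is at least $2^n$ for all $t<1$, while $n\log^2(1/t)\to0$ as $t\to1$.

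The proof in [11] first extracts a random set of coordinates, whose size depends on the unknown entropy. It then counts embedded cubes by a two-parameter recursion, and reaches $L_\infty$ through a further comparison lemma. The later proof in [12] saves a logarithm in $L_2$. It uses a one-dimensional separation lemma, a separating tree, an inductive count and again a random extraction. Rudelson and Vershynin [14] developed this method to improve (4).

A more recent approach uses partial concept classes. The halving argument of Alon, Hanneke, Holzman and Moran [3] leads to $L_\infty$ bounds with $\log^2n$ in place of $\log^2(n/v)$; see [1]. Alon, Hanneke, Moran and Waknine [4] obtain bounds independent of $n$ from sample compression, fractional covers and an $\varepsilon$-net theorem. Theorem 3 below is a relative of their covering theorem for partial classes. The papers [1, 4] also reach the optimal ratio between the covering radius and the shattering scale, which we do not attempt.

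In our proof, one extremal choice (Lemma 1) replaces both the extraction and the recursion or tree. The $L_p$ and $L_\infty$ bounds are then two choices of a single parameter.

Several ingredients are borrowed. The observation that a set shattered on both sides of a split extends to a larger shattered set underlies Pajor's proof of the Sauer–Shelah lemma [13]. Cardinality is compared with a power of the number of shattered configurations in [2, 12]. Averaged versions of Pajor's observation appear in work on active learning and abstention [8, 7, 5]. Closest in method is the paper of Hanneke and Shaeiri [9]. They use a weighted count of shattered sets for $\{0,1\}$-valued classes, and recover Haussler's bound up to a factor of three in the exponent. The point of the present article is that such a count, combined with an extremal subset for a suitable exponent, also handles splits that leave a gap, and so gives the real-valued theorems directly.

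Section 2 contains the combinatorial argument. Section 3 proves (3) and reduces Theorem 1 to Theorem 2, and Section 4 proves (4). Section 5, which the main theorems do not need, derives the sharper estimates of [12, 14] from the same lemma. Logarithms are natural, $[k]=\{1,\dots,k\}$, and $C$ stands for an absolute constant that may differ between occurrences.

## 2 Entropy in an abstract setting

**Definition 1.** A *cut* $s$ of a set $A$ is a pair of disjoint subsets $s^-,s^+$ of $A$, called its sides. The sides may be empty and need not cover $A$. Let $S$ be an indexed family of cuts. A set $B\subset A$ *shatters* $\sigma\subset S$ if, however one side of each cut in $\sigma$ is chosen, some point of $B$ lies in all the chosen sides. For $f,g\in A$, let $D(f,g)\subset S$ be the set of cuts that have $f$ on one side and $g$ on the other.

Thus every nonempty $B$ shatters $\emptyset$, and the empty set shatters nothing. Throughout this section, $A$ and $S$ are finite and nonempty, $v\ge1$, and **every set shattered by $A$ has at most $v$ elements**.

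**Theorem 3.** *Under these assumptions, for every $0<\varepsilon\le1$ there is a nonempty $B\subset A$ such that*
$$\log\frac{|A|}{|B|}\le v\log^2\frac e\varepsilon\qquad\text{and}\qquad \mathbb E\,|D(X,X')|\le4\varepsilon|S|,$$
*where $X,X'$ are independent and uniformly distributed on $B$.*

The set $B$ comes from the following lemma.

**Lemma 1.** *For every $0<\varepsilon\le1$ and $q\ge1$ there are a set $B\subset A$ with $|B|\ge(\varepsilon/e)^{qv}|A|$ and numbers $\eta_s\in[0,1]$ with $\sum_{s\in S}\eta_s\le\varepsilon|S|$, such that the uniform probability $\mathbb P$ on $B$ satisfies*
$$\mathbb P(s^-)^{1/q}+\mathbb P(s^+)^{1/q}\le1+\eta_s\qquad\text{for all }s\in S.\tag{5}$$

**Proof.** Put $\lambda=v/(\varepsilon|S|)$, and for $B\subset A$ let
$$Z(B)=\sum_{\sigma\text{ shattered by }B}\lambda^{|\sigma|}.$$
Only sets with $|\sigma|\le v$ occur, so every nonempty $B$ satisfies
$$1\le Z(B)\le\varepsilon^{-v}\sum_{\sigma\subset S}(\varepsilon\lambda)^{|\sigma|}=\varepsilon^{-v}\Big(1+\frac v{|S|}\Big)^{|S|}\le(e/\varepsilon)^v.$$

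*Choose a nonempty $B\subset A$ that maximizes $|B|/Z(B)^q$.* Comparison with $A$ gives $|B|\ge|A|/Z(A)^q\ge(\varepsilon/e)^{qv}|A|$. Comparison with $B\cap s^\pm$ gives
$$\mathbb P(s^\pm)^{1/q}\le Z(B\cap s^\pm)/Z(B),$$
which also holds when $B\cap s^\pm$ is empty.

Let $\Sigma_s$ be the family of sets shattered by both $B\cap s^-$ and $B\cap s^+$, and put $\eta_s=Z(B)^{-1}\sum_{\sigma\in\Sigma_s}\lambda^{|\sigma|}$. Anything shattered by either of these two subsets is shattered by $B$. Hence $\eta_s\le1$, and inclusion–exclusion gives
$$Z(B\cap s^-)+Z(B\cap s^+)\le(1+\eta_s)Z(B).$$
This proves (5).

If $\sigma\in\Sigma_s$, then $s\notin\sigma$, because $B\cap s^-$ does not meet $s^+$. Moreover, $B$ shatters $\tau=\sigma\cup\{s\}$. Each $\tau$ arises from at most $|\tau|\le v$ pairs $(s,\sigma)$. Therefore
$$\lambda Z(B)\sum_{s\in S}\eta_s=\sum_{s\in S}\sum_{\sigma\in\Sigma_s}\lambda^{|\sigma|+1}\le vZ(B),$$
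and so $\sum_s\eta_s\le v/\lambda=\varepsilon|S|$. ∎

**Proof of Theorem 3.** Apply Lemma 1 with $q=\log(e/\varepsilon)$. This gives the required bound on $|A|/|B|$. By (5) and the arithmetic–geometric mean inequality,
$$\mathbb P(s^-)\,\mathbb P(s^+)\le\Big(\frac{1+\eta_s}2\Big)^{2q}\le(1-\eta_s)4^{-q}+\eta_s\le\varepsilon+\eta_s,$$
where the middle step uses convexity in $\eta_s\in[0,1]$. Hence
$$\mathbb E|D(X,X')|=2\sum_{s\in S}\mathbb P(s^-)\,\mathbb P(s^+)\le4\varepsilon|S|.\qquad∎$$

**Corollary 1.** *If $0<\alpha\le1$ and $|D(f,g)|\ge\alpha|S|$ for all distinct $f,g\in A$, then $\log|A|\le v\log^2(9e/\alpha)$.*

**Proof.** Take $\varepsilon=\alpha/9$ in Theorem 3. If $|B|\ge2$, then $X\ne X'$ with probability at least $1/2$, so $\mathbb E|D(X,X')|\ge\alpha|S|/2>4\varepsilon|S|$. Hence $|B|=1$. ∎

**Remark.** Corollary 1 contains the product-space result [11, Theorem 4]. There $T$ is a finite alphabet in which certain pairs of distinct letters are declared separated, and distinct points of $A\subset T^n$ are separated in at least $\varepsilon n$ coordinates. For each coordinate $i$ and each separated pair $\{a,b\}$, take the cut with sides $\{f:f(i)=a\}$ and $\{f:f(i)=b\}$. A shattered set of cuts uses distinct coordinates, so it is a product of separated pairs inside a coordinate projection of $A$. The largest dimension of such a product is called $\mathrm{VC}(A)$ in [11]. Since $|S|\le n|T|^2$, we get $\log|A|\le\mathrm{VC}(A)\log^2(9e|T|^2/\varepsilon)$.

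## 3 Fat-shattering dimension and $L_p$-entropy

Fix $F$, the sample, $t$ and $v$ as in Theorem 2. If $v=0$, any two functions in $F$ differ by less than $t/5$ at every point, and one ball suffices. Assume from now on that $v\ge1$.

Call a set *$t$-separated* if its distinct elements are at distance greater than $t$. The closed $t$-balls around a maximal such subset cover $F$. It therefore suffices to bound the size of every finite nonempty $t$-separated set $A\subset F$.

Put $k=\lceil8/t\rceil$ and $\delta=2/k$, so that $t/5\le\delta\le t/4$. Partition $[-1,1]$ into $k$ intervals of length $\delta$, numbered from left to right. Let $\bar f(i)\in[k]$ be the number of the interval containing $f(x_i)$. Then
$$|f(x_i)-g(x_i)|\le\big(|\bar f(i)-\bar g(i)|+1\big)\delta.\tag{6}$$
On a finite set $A\subset F$ we use the cuts indexed by $S=[n]\times[k]$, with sides
$$(i,h)^-=\{f\in A:\bar f(i)<h\},\qquad(i,h)^+=\{f\in A:\bar f(i)>h\}.$$
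Thus $(i,h)\in D(f,g)$ exactly when $h$ lies strictly between $\bar f(i)$ and $\bar g(i)$.

If $x_i=x_j$ and $h\le h'$, then $(i,h)^-$ and $(j,h')^+$ are disjoint. So the cuts in a shattered set sit at distinct points of $\Omega$. These points are $\delta/2$-shattered by $F$, with $r(x_i)$ the midpoint of the $h$-th interval for the cut $(i,h)$. Since $\delta/2\ge t/10$, there are at most $v$ of them, and Section 2 applies.

**Proof of (3).** Let $A$ be $t$-separated in $L_p(\mu_n)$, and let $f,g\in A$ be distinct. If $D(f,g)$ contains no cut at the coordinate $i$, then $|f(x_i)-g(x_i)|\le2\delta\le t/2$ by (6). At the other coordinates the difference is at most $2$. Hence
$$t^p<(t/2)^p+2^p\,|D(f,g)|/n,$$
which gives $|D(f,g)|\ge(t/4)^pn$. Corollary 1 with $\alpha=(t/4)^p/k$ yields
$$\log|A|\le v\log^2\big(9ek(4/t)^p\big)\le Cp^2v\log^2(2/t).\qquad∎$$

**Reduction of Theorem 1 to Theorem 2.** Regard $K$ as a class of functions on $[n]$ with the uniform measure. It suffices to check that $\mathrm{fat}_\gamma(K)=\mathrm{VC}(K,2\gamma)$.

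If $P_\sigma K$ contains a cube $r+[-\gamma,\gamma]^\sigma$, its vertices show that $\sigma$ is $\gamma$-shattered. Conversely, let $\sigma$ be $\gamma$-shattered with levels $r$, and let $z\in r+[-\gamma,\gamma]^\sigma$. For every $a\in\mathbb R^\sigma$, shattering provides $y\in P_\sigma K$ with $a_i(y_i-z_i)\ge0$ for all $i\in\sigma$. So no hyperplane strictly separates $z$ from the compact convex set $P_\sigma K$, and $z\in P_\sigma K$. ∎

## 4 $L_\infty$-entropy

**Proof of (4).** Let $A$ be $t$-separated in $L_\infty(\mu_n)$. Theorem 3 with $\varepsilon=v/(nk)$ gives a set $B$ on which $\mathbb E|D(X,X')|\le4v$. Fix $g\in B$ with $\mathbb E|D(X,g)|\le4v$. By Markov's inequality, at least half of the functions $f\in B$ satisfy $|D(f,g)|\le8v$.

The map $f\mapsto D(f,g)$ is injective on $A$. Indeed, at the coordinate $i$ it lists the integers strictly between $\bar f(i)$ and $\bar g(i)$. A nonempty list determines $\bar f(i)$, and an empty list means that $|\bar f(i)-\bar g(i)|\le1$. By (6), two functions with the same image are therefore at distance at most $3\delta<t$.

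Since $8v\le nk$, it follows that
$$|B|\le2\sum_{j\le8v}\binom{nk}j\le2\Big(\frac{enk}{8v}\Big)^{8v}.$$
Together with the bound on $|A|/|B|$, this gives
$$\log|A|\le v\log^2\frac{enk}v+8v\log\frac{enk}{8v}+\log2\le Cv\log^2\frac{2n}{tv}.\qquad∎$$

This completes the proof of Theorems 1 and 2.

## 5 Application: sharper logarithmic factors

Theorem 3 uses (5) one cut at a time. Applying it to consecutive cuts recovers the later improvements of Mendelson and Vershynin [12] and of Rudelson and Vershynin [14] for bounded classes and empirical measures.

**Theorem 4.** *Under the assumptions of Theorem 2, and for every integer $j\ge1$,*
$$\log N(F,L_p(\mu_n),5t)\le Cp^2v\log(2/t),\tag{7}$$
$$\log N(F,L_\infty(\mu_n),jt)\le Cv\log\frac{2n}{tv}\,\log^{1/j}\frac{2n}v.\tag{8}$$

We keep the notation of Section 3, with $v\ge1$. The iteration of tails away from a median in the next lemma follows the one-dimensional arguments of [12, 14].

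**Lemma 2.** *Let $A\subset F$ be finite and nonempty, $q\ge2$ and $0<\beta\le1$. There are $B\subset A$ with $|A|\le(eqk/\beta)^{qv}|B|$ and $m\in[k]^n$ with the following property. If $X\in B$ and $I\in[n]$ are independent and uniform, then $Y=|\bar X(I)-m_I|$ satisfies*
$$\mathbb P(Y>j)\le2^{1-q^j}+\beta\qquad\text{for every integer }j\ge0.$$

**Proof.** Apply Lemma 1 with $\varepsilon=\beta/(qk)$, so that $q\sum_s\eta_s\le\beta n$. Fix $i$, let $m_i\in[k]$ be a median of $\bar X(i)$, and put $T_j=\mathbb P(\bar X(i)>m_i+j)$. Then $T_j\le1/2$ for all $j\ge0$, and $T_j=0$ when $m_i+j\ge k$.

For $1\le j\le k-m_i$, the cut $s=(i,m_i+j)$ has $\mathbb P(s^+)=T_j$ and $\mathbb P(s^-)=1-T_{j-1}$. Since $\mathbb P(s^-)^{1/q}\ge\mathbb P(s^-)$, inequality (5) gives $T_j^{1/q}\le T_{j-1}+\eta_s$. The function $z\mapsto z^q$ is increasing and $q$-Lipschitz on $[0,1]$, so
$$T_j\le T_{j-1}^q+q\eta_s.$$
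On $[0,1/2]$ the same function is $1$-Lipschitz, because $q2^{1-q}\le1$. Induction on $j$ now gives
$$T_j\le2^{-q^j}+q\sum_{m_i<h\le m_i+j}\eta_{(i,h)}.$$
The lower tail satisfies the symmetric bound, which involves only cuts with $h<m_i$. Add the two bounds and average over $i$. ∎

**Proof of Theorem 4.** For (7), let $A$ be $5t$-separated in $L_p(\mu_n)$. Take $q=2p$ and $\beta=k^{-p}$ in Lemma 2. Since $Y<k$, and since $j+1\le2^j$ and $q^j\ge qj$ for $j\ge1$,
$$\mathbb EY^p=\sum_{j=0}^{k-1}\big((j+1)^p-j^p\big)\mathbb P(Y>j)\le1+k^p\beta+\sum_{j\ge1}2^{pj}\,2^{1-2pj}\le4.$$
By Jensen's inequality, the mean distance from $\bar X$ to $m$ in the normalized $\ell_p^n$ norm is at most $4$. For an independent copy $X'$, the triangle inequality and (6) give
$$\mathbb E\|X-X'\|_{L_p(\mu_n)}\le9\delta<5t/2.$$
As in Corollary 1, this forces $|B|=1$. Hence $\log|A|\le2pv\log(2epk^{p+1})$, which implies (7).

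For (8), let $A$ be $jt$-separated in $L_\infty(\mu_n)$. Take $q=2(\log_2(2n/v))^{1/j}$ and $\beta=v/n$, so that $\mathbb P(Y>j)\le2v/n$. To each $f\in B$ assign the set
$$\{(i,\bar f(i)):|\bar f(i)-m_i|>j\}\subset[n]\times[k].$$
Its average size is at most $2v$, so its size is at most $4v$ for at least half of $B$. By (6), two functions with the same set are at distance at most $(2j+1)\delta<jt$, so the assignment is injective. Consequently
$$\log|A|\le qv\log\frac{eqkn}v+4v\log\frac{enk}{4v}+\log2.$$
Since $2\le q\le4n/v$ and $k\le10/t$, the right-hand side is at most $Cqv\log(2n/tv)$. This proves (8). ∎
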